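# Moving-horizon Estimation without Exponential Detectability: From Robust Stability to Optimal Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small the worst-case steady-state error of a state estimator can be when a nonlinear discrete-time system is detectable, but not exponentially so, and whether moving-horizon estimators reach this limit. The systems evolve on a compact set under additive disturbances of unknown size $\delta$. Three results are proved. (i) An estimator that clips old residuals, rather than scaling them down, is robustly stable and optimal up to constant factors in the error and in $\delta$, provided that its cost is minimized to within a fixed factor. An additive tolerance makes its horizon finite and its stability practical. (ii) For $C^2$ systems the optimal error is either of order $\delta$ or at least of order $\sqrt\delta$, and every order $\delta^\theta$ with $0<\theta\le1/2$ occurs. (iii) There are smooth detectable systems with optimal error of order $\sqrt\delta$ on which every robustly stable estimator that forgets disturbances faster than $1/t$ has an error vanishing arbitrarily slowly with $\delta$. This includes fixed-horizon estimators designed through a linear contraction condition. For a second family of systems, the trade-off between forgetting and accuracy is determined exactly.

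## 1 Introduction

We study the accuracy of moving-horizon estimators for systems that are incrementally uniformly input/output-to-state stable (i-UIOSS) without having the exponential version of this property (i-UEIOSS). Alessandri [1] treats both classes. For i-UEIOSS systems his error bounds are linear in the disturbances, which is the best possible order. For i-UIOSS systems he builds a fixed-horizon cost from the comparison functions that certify detectability, and the error bound inherits their nonlinear gains. Is the resulting loss of accuracy due to the system or to the estimator? We will see that an arbitrarily large loss can be due to the estimator, and that a different cost removes it.

Incremental input/output-to-state stability was introduced in [2] and characterized by Lyapunov functions in [3]. Robust stability of full information and moving-horizon estimation under general forms of this property is proved in [4, 5, 1], and the exponential case is treated in [6]. These works give upper bounds on the error, but no matching lower bounds. The performance guarantees of [7] compare an estimator with an infinite-horizon optimal fit, and they yield error bounds under exponential detectability.

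Lower bounds through pairs of indistinguishable trajectories are classical in set-membership estimation [8]. Baranowski [9] recently used them to derive fractional minimax laws for reconstruction from a fixed measurement schedule. Here the disturbances also drive the state, the record is unbounded, and the estimator must recover from past disturbances. The conflict between speed and noise sensitivity is well known for high-gain observers [10], where it affects the constants. In our examples it affects the order of the error. The closest precedent for the threshold $1/2$ is Tikhomirov's theorem that a $C^2$ diffeomorphism with Hölder shadowing of exponent greater than $1/2$ is structurally stable [11]. Theorem 2 is a counterpart for estimation. Its proof uses bounded solutions of the variational equation, in the manner of Mañé [12].

Section 2 presents the estimator and proves its optimality. Section 3 deals with the gap between $\delta$ and $\sqrt\delta$. Section 4 contains two case studies, which provide the remaining exponents and the limitations of fast forgetting. Section 5 concludes.

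As in [1], $a\oplus b:=\max(a,b)$, $a\wedge b:=\min(a,b)$, and $|\cdot|$ is the Euclidean norm. The classes $\mathcal K$ and $\mathcal{KL}$ are the usual ones. The letter $K$ denotes a positive constant that may change from line to line. It may depend on the system and on the estimator, but not on trajectories, times or noise levels.

## 2 Moving-horizon Estimation with Optimal Accuracy

Consider
$$
x_{t+1}=f(x_t)+w_t,\qquad y_t=h(x_t)+v_t,\qquad t=0,1,\ldots \tag{1}
$$
with $x_t\in\mathbb X\subset\mathbb R^n$, $w_t\in\mathbb W\subset\mathbb R^n$ and $v_t\in\mathbb V\subset\mathbb R^m$. The following assumption is in force throughout.

**Assumption 1.** The maps $f:\mathbb R^n\to\mathbb R^n$ and $h:\mathbb R^n\to\mathbb R^m$ are locally Lipschitz. The sets $\mathbb W$ and $\mathbb V$ are closed balls of radius $R>0$ centered at the origin. The set $\mathbb X$ is nonempty and compact, has diameter $D$, and satisfies $f(\mathbb X)+\mathbb W\subseteq\mathbb X$.

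**Definition 1.** Let $\Delta$ denote the difference between two solutions of (1). The system is *i-UIOSS* if there are $\beta_x,\beta_w,\beta_y,\beta_v\in\mathcal{KL}$ such that, for all pairs of solutions and all $t$,
$$
|\Delta x_t|\le\beta_x(|\Delta x_0|,t)\oplus\bigoplus_{i=0}^{t-1}\Big(\beta_w(|\Delta w_i|,t-1-i)\oplus\beta_y(|\Delta y_i|,t-1-i)\oplus\beta_v(|\Delta v_i|,t-1-i)\Big). \tag{2}
$$
It is *i-UEIOSS* if, for some $K$ and $\eta\in(0,1)$,
$$
|\Delta x_t|^2\le K\eta^t|\Delta x_0|^2+K\sum_{i=0}^{t-1}\eta^{t-1-i}\big(|\Delta w_i|^2+|\Delta h(x_i)|^2\big).
$$

An *estimator* maps a prediction $\bar x_0\in\mathbb X$ and the measurements $y_0,\ldots,y_{t-1}$ to an estimate $\hat x_{t|t}$.

**Definition 2.** An estimator is *robustly stable* if there are $\rho_x,\rho_w,\rho_v\in\mathcal{KL}$ such that, for all solutions, predictions and times,
$$
|x_t-\hat x_{t|t}|\le\rho_x(|x_0-\bar x_0|,t)\oplus\bigoplus_{i=0}^{t-1}\Big(\rho_w(|w_i|,t-1-i)\oplus\rho_v(|v_i|,t-1-i)\Big). \tag{3}
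$$
The *steady-state error* of an estimator at level $\delta\le R$ is
$$
E(\delta):=\limsup_{t\to\infty}\ \sup|x_t-\hat x_{t|t}|,
$$
where the supremum is over all $x_0,\bar x_0\in\mathbb X$ and all disturbances with $|w_i|\oplus|v_i|\le\delta$.

If (3) holds, then $E(\delta)\le\rho_w(\delta,0)\oplus\rho_v(\delta,0)$. Lower bounds on $E$ are therefore also lower bounds on the gains. The decay of $\rho_w(R,t)$ in $t$ measures how fast a disturbance is forgotten.

Given measurements $y_i$ and a sequence $z$ in $\mathbb X$, define the residuals
$$
r_i(z):=|z_{i+1}-f(z_i)|\oplus|y_i-h(z_i)|.
$$

**Definition 3.** Two sequences $z_0,\ldots,z_T$ and $\tilde z_0,\ldots,\tilde z_T$ in $\mathbb X$ form a *$\sigma$-pair of length $T$* if there are common measurements for which $r_i(z)\oplus r_i(\tilde z)\le\sigma$, $i=0,\ldots,T-1$. Let $\Gamma_T(\sigma)$ be the supremum of $|z_T-\tilde z_T|$ over such pairs, and let
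$$
\Gamma(\sigma):=\lim_{T\to\infty}\Gamma_T(\sigma).
$$
Let $\Psi(\sigma)$ be the supremum of the final distance over $\sigma$-pairs of any length with $|z_0-\tilde z_0|\le2\sigma$.

The limit exists because $\Gamma_T(\sigma)$ is nonincreasing in $T$. All three functions are nondecreasing in $\sigma$.

**Lemma 1.**

(i) Every estimator satisfies $2\delta\le\Gamma(\delta)\le2E(\delta)$ for $0<\delta\le R$.

(ii) If $\sigma>0$ and $T\ge\lceil\sqrt nD/\sigma\rceil^{2n}$, then $\Gamma_T(\sigma)\le\Gamma(2\sigma)$.

*Proof.* (i) Two solutions that differ only by opposite final disturbances of norm $\delta$ end at distance $2\delta$. Next, a $\delta$-pair of length $t$ consists of two solutions with the same measurements. With the same prediction they receive the same estimate, so one of the two errors is at least half of their distance.

(ii) Cover $\mathbb X$ by $\lceil\sqrt nD/\sigma\rceil^n$ cubes of diameter at most $\sigma$. In a $\sigma$-pair of length $T$ there are times $i<j$ such that $z_i,z_j$ lie in a common cube and $\tilde z_i,\tilde z_j$ lie in a common cube. Repeat the block of times $i,\ldots,j-1$, with its measurements, as often as desired, and then continue with the times $j,\ldots,T$. The only new transitions are $z_{j-1}\to z_i$ and $\tilde z_{j-1}\to\tilde z_i$, and their residuals are at most $2\sigma$. This gives arbitrarily long $2\sigma$-pairs with the same final states. $\square$

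Part (i) is the set-membership bound [8], and part (ii) is the closing argument familiar from chain recurrence [13]. In view of (i), the next assumption is necessary for a robustly stable estimator to exist. It holds for i-UIOSS systems, since (2) gives $\Gamma(\delta)\le\beta_w(2\delta,0)\oplus\beta_v(2\delta,0)$ for $\delta\le R$.

**Assumption 2.** $\Gamma(\delta)\to0$ as $\delta\to0$.

We now define the estimator. Choose positive *clipping levels* $\gamma_1\ge\gamma_2\ge\cdots$ tending to zero, a factor $A\ge1$, and a tolerance $\varepsilon\in[0,\gamma_1)$. Let $N(\sigma)$ be the number of indices $k$ with $\gamma_k>\sigma$, and take the horizon $N:=N(\varepsilon)$. It is finite if $\varepsilon>0$ and infinite if $\varepsilon=0$. For $z_{t-(t\wedge N)},\ldots,z_t\in\mathbb X$, let
$$
J_t(z):=\pi_t(z)\oplus\bigoplus_{i=t-(t\wedge N)}^{t-1}\big(r_i(z)\wedge\gamma_{t-i}\big), \tag{4}
$$
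where $\pi_t(z):=|z_0-\bar x_0|\wedge\gamma_{t+1}$ if $t<N$, and $\pi_t(z):=0$ otherwise. The minimum of $J_t$ exists by compactness. The *clipped estimator* selects any $\hat z$ such that
$$
J_t(\hat z)\le\big(A\min J_t\big)\oplus\varepsilon \tag{5}
$$
and returns $\hat x_{t|t}:=\hat z_t$.

**Theorem 1.** Let Assumption 2 hold.

(i) There is $\phi\in\mathcal K$ such that
$$
\Gamma_{N(\sigma)}(\sigma)\oplus\Psi(\sigma)\le\phi(\sigma)\qquad\text{for all }\sigma>0. \tag{6}
$$
For any such $\phi$, the error of the clipped estimator is at most the maximum of $\phi(\varepsilon)$ and the right-hand side of (3), with
$$
\rho_x(s,k)=\rho_w(s,k)=\rho_v(s,k)=\phi\Big(\frac{2A\,s\,\gamma_{k+1}}{s+\gamma_{k+1}}\Big). \tag{7}
$$
In particular, the estimator is robustly stable if $\varepsilon=0$.

(ii) Let $\gamma_k=2\sqrt nD\,k^{-1/(2n)}$. If $\delta>0$ and $\sigma:=(A\delta)\oplus\varepsilon\le R/2$, then
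$$
E(\delta)\le\Gamma(2\sigma)\le2E'(2\sigma), \tag{8}
$$
where $E'$ is the steady-state error of an arbitrary estimator.

*Proof.* (i) The left-hand side of (6), call it $\Phi(\sigma)$, is nondecreasing and bounded by $D$. We check that it tends to zero with $\sigma$. Given $\zeta>0$, Assumption 2 provides $\sigma_0>0$ and $T_0$ with $\Gamma_{T_0}(\sigma_0)\le\zeta$. For $\sigma\le\sigma_0$, every $\sigma$-pair of length at least $T_0$ ends at distance at most $\zeta$. A shorter pair that starts at distance at most $2\sigma$ ends at distance at most $2\sigma\sum_{j=0}^{T_0}L^j$, where $L$ is a Lipschitz constant of $f$ on $\mathbb X$. Since $N(\sigma)\to\infty$, we get $\Phi(\sigma)\le\zeta$ for small $\sigma$. Thus $\phi(s):=s+\int_1^2\Phi(su)\,du$, with $\phi(0):=0$, is of class $\mathcal K$ and satisfies (6).

Let $x$ be the true trajectory, and suppose that $J_t(x)\oplus J_t(\hat z)\le\sigma$ for some $\sigma\ge\varepsilon$ with $\sigma>0$. Then $N(\sigma)\le N$. Every term of (4) whose clipping level exceeds $\sigma$ has an unclipped value of at most $\sigma$. There are two cases.

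- If $t\ge N(\sigma)$, the last $N(\sigma)$ steps of $x$ and $\hat z$ form a $\sigma$-pair. Hence
$$
|x_t-\hat x_{t|t}|\le\Gamma_{N(\sigma)}(\sigma). \tag{9}
$$
- If $t<N(\sigma)$, the whole sequences form a $\sigma$-pair, and both start within $\sigma$ of $\bar x_0$. The error is then at most $\Psi(\sigma)$.

By (5), we may take $\sigma=(AJ_t(x))\oplus\varepsilon$, and the error is at most $\phi(\sigma)$. This remains true if $\sigma=0$, for then $\hat z=x$. Finally, $r_i(x)=|w_i|\oplus|v_i|$ and $s\wedge\gamma\le2s\gamma/(s+\gamma)$. This gives the bound with the $\mathcal{KL}$ function (7).

(ii) If the disturbances are bounded by $\delta$, then $J_t(x)\le\delta$ as soon as $\gamma_{t+1}\le\delta$. So (9) holds for all large $t$ with $\sigma=(A\delta)\oplus\varepsilon$. Since $\sigma\le R/2\le D$, we have $\lceil\sqrt nD/\sigma\rceil<2\sqrt nD/\sigma$. Therefore $N(\sigma)\ge\lceil\sqrt nD/\sigma\rceil^{2n}$, and Lemma 1 yields (8). $\square$

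By Lemma 1 and Theorem 1, $\Gamma$ is the optimal steady-state error up to constant factors in its value and in its argument.

**Remark 1.** The cost (4) selects a long window when the data can be fitted closely and a short one when they cannot, in the spirit of Lepskii's adaptive method [14]. The factor $A$ is taken from [4]. Condition (5) refers to the global minimum, and no claim is made about the effort needed to meet it. In part (ii) the horizon is of order $\varepsilon^{-2n}$. Section 4 shows how bounds on $\Gamma_T$ allow faster clipping, and hence shorter horizons.

For comparison, we recall the estimator MHE$_N$ of [1, Section 2], whose horizon $N$ is fixed and finite. Given functions satisfying (2), it minimizes
$$
\beta_x\big(2|\hat x_{t-(t\wedge N)}-\bar x_{t-(t\wedge N)}|,t\wedge N\big)\oplus\bigoplus_{i=t-(t\wedge N)}^{t-1}\Big(\beta_w(2|\hat w_i|,t-1-i)\oplus\beta_v(2|\hat v_i|,t-1-i)\oplus\beta_y(|y_i-\hat y_i|,t-1-i)\Big)
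$$
over the solutions $(\hat x,\hat w,\hat v,\hat y)$ of (1) on the window. The predictions are $\bar x_{t-N}=\hat x_{t-N|t-N}$ for $t>N$, and $\hat x_{0|0}=\bar x_0$. We call MHE$_N$ *contractive* if, for some $\lambda\in(0,1)$,
$$
\beta_x(2s,N)\le\lambda s\qquad\text{for all }s\in[0,D].
$$
This is the condition used in [1, Section 4.1]. The stability theorems of [1, 4] also allow nonlinear contractions, which are discussed in Remark 3. The following fact is essentially contained in [4, Theorem 14].

**Proposition 1.** A contractive MHE$_N$ satisfies (3) with $\rho_w(s,k)=\lambda^{\lfloor k/N\rfloor}\beta_w(2s,0)$ and $\rho_v(s,k)=\lambda^{\lfloor k/N\rfloor}\beta_v(2s,0)$.

*Proof.* Apply (2) to the true and the optimal solutions on the window, and use $\beta(s+s',k)\le\beta(2s,k)\oplus\beta(2s',k)$. The error is at most the larger of the two costs, which is the cost of the true solution. For $t>N$ this gives
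$$
|x_t-\hat x_{t|t}|\le\big(\lambda|x_{t-N}-\hat x_{t-N|t-N}|\big)\oplus\bigoplus_{i=t-N}^{t-1}\big(\beta_w(2|w_i|,0)\oplus\beta_v(2|v_i|,0)\big).
$$
The claim follows by induction, with $\rho_x(s,t)=\lambda^{\lfloor t/N\rfloor-1}\beta_x(2s,0)$. $\square$

## 3 Optimal Accuracy for Smooth Systems

We next show that smoothness excludes all orders of accuracy strictly between $\delta$ and $\sqrt\delta$.

**Theorem 2.** Let $f$ and $h$ be of class $C^2$, and let Assumption 2 hold. Then exactly one of the following is true.

(i) The system is i-UEIOSS once $\mathbb W$ is replaced by a sufficiently small ball, and $2\delta\le\Gamma(\delta)\le K\delta$ for small $\delta$.

(ii) $\Gamma(\delta)\ge\sqrt\delta/K$ for small $\delta$.

*Proof.* The alternatives exclude each other. We ask whether there are sequences $x_i\in\mathbb X$ and $\xi_i\in\mathbb R^n$, $i\le0$, such that $|\xi_0|=1$ and, for all $i<0$,
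$$
x_{i+1}=f(x_i),\qquad\xi_{i+1}=Df(x_i)\xi_i,\qquad Dh(x_i)\xi_i=0,\qquad|\xi_i|\le2. \tag{10}
$$

Suppose first that they exist. Since $x_i\in f(\mathbb X)$, the points $x_i\pm\zeta\xi_i$ belong to $\mathbb X$ for $0<\zeta\le R/2$. By Taylor's formula, their residuals for the measurements $y_i=h(x_i)$ are at most $K\zeta^2$. Hence $\Gamma(K\zeta^2)\ge2\zeta$, which is (ii).

Suppose now that they do not exist. For two solutions, write $e_i:=\Delta x_i$ and $u_i:=|\Delta w_i|\oplus|\Delta h(x_i)|$. We claim that there is an integer $M\ge1$ such that any two solutions on $\{-M,\ldots,0\}$ with process disturbances bounded by $R\wedge(1/M)$ satisfy
$$
|e_0|\le\frac12\max_{-M\le i<0}|e_i|+M\max_{-M\le i<0}u_i. \tag{11}
$$
Otherwise, choose a violating pair for each $M$. For this pair,
$$
e_0\ne0,\qquad|e_i|\le2|e_0|,\qquad u_i\le|e_0|/M\le D/M.
$$
Along a diagonal subsequence, both states and the vectors $e_i/|e_0|$ converge for every $i\le0$. Call the limits $x_i$, $\tilde x_i$ and $\xi_i$. The two limiting trajectories are undisturbed, have an infinite past, and produce the same outputs. Since $\Gamma(0)=0$, they coincide. Divide the equations for $e_{i+1}$ and $\Delta h(x_i)$ by $|e_0|$ and pass to the limit, using $f,h\in C^1$. The result is (10), a contradiction.

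Let $\lambda:=(3/4)^{1/M}$ and $S_t:=|e_0|\oplus\max_{0\le i<t}\lambda^{-i-1}u_i$. By Lipschitz continuity, $|e_t|\le K\lambda^tS_t$ for $t<M$. Fix such a constant $K\ge4M$. For $t\ge M$, induction and the time-shifted inequality (11) give
$$
|e_t|\le(K/2+M)\lambda^{t-M}S_t\le K\lambda^tS_t.
$$
Squaring proves i-UEIOSS with $\eta=\lambda^2$. For a $\delta$-pair with $\delta\le R\wedge(1/M)$ we have $\lambda^tS_t\le(\lambda^tD)\oplus(2\delta)$, so $\Gamma(\delta)\le2K\delta$. The lower bound in (i) is Lemma 1(i). $\square$

## 4 Case Studies

Two families of i-UIOSS systems are examined. In Section 4.1 the loss caused by fast forgetting is arbitrarily large. In Section 4.2 every exponent in $(0,1/2]$ is realized, and the loss is computed exactly.

**Remark 2.** The example in [1, Section 4.2] is presented there as non-exponential, but it cannot serve our purpose because its slow mode is measured. On the sets used there, its output equation gives $|\Delta x_1|\le2|\Delta y|+9|\Delta x_2|+\pi|\Delta v|$, while $x_2$ contracts at rate $1/2$. Hence (2) holds with functions that are linear in the first argument and decay exponentially in the second. We do borrow its scalar map $c\mapsto c/\sqrt{1+c^2}$.

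Both families have the state $x=(a,b,p,c)\in\mathbb R^4$. Fix $\kappa\ge0$ and let $x^*:=(0,0,0,4)$. Let $f$ be any bounded $C^\infty$ map such that
$$
f(x)=\begin{cases}\Big((1+c^2)^\kappa a,\ \ b+a^2,\ \ p+b,\ \ \dfrac{c}{\sqrt{1+c^2}}\Big)&\text{if }x\in[-1,1]^4,\\[2mm]x^*+5(x-x^*)&\text{if }|x-x^*|\le1.\end{cases} \tag{12}
$$
Take $R=1$, and let $\mathbb X$ be the closed ball of radius $1+\sup|f|$ centered at the origin. It contains both regions in (12). The output is
$$
h(x)=\big(b,\ p,\ c,\ a\chi(b,p,c),\ g(x)\big), \tag{13}
$$
where $\chi\in C^\infty$ vanishes on $[-1/2,1/2]^3$ and equals one outside $(-1,1)^3$. The last block is one of the following:

- **(G1)** $g(x)=\psi(a)$, where $\psi\in C^\infty$ is odd, $\psi'(0)=0$, and $\psi'>0$ elsewhere;
- **(G2)** $g(x)=\big(a\,p^{(q-1)/2},\ a^q\big)$, where $q\ge3$ is odd.

Near the origin, the sign of $a$ is barely visible. However, $a^2$ accelerates $p$, and a large $p$ eventually reveals the sign. The repelling point $x^*$ allows this situation to arise at arbitrarily late times.

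In both cases $h$ is injective, so $|x-\tilde x|\le\mu(|h(x)-h(\tilde x)|)$ on $\mathbb X$ for some $\mu\in\mathcal K$. Under (G2) we may take $\mu(s)=Ks^{1/q}$. It follows that
$$
|\Delta x_t|\le K\mu(|\Delta y_{t-1}|+|\Delta v_{t-1}|)+|\Delta w_{t-1}|.
$$
Thus (2) holds with
$$
\beta_x(s,t)=4^{-t}s,\qquad\beta_w(s,t)=\beta_y(s,t)=\beta_v(s,t)=K2^{-t}\big(s+\mu(2s)\big). \tag{14}
$$
The systems are therefore i-UIOSS, and MHE$_1$ built from (14) is contractive.

The next lemma provides the lower bounds.

**Lemma 2.** Let $\zeta>0$ and an integer $T\ge1$ satisfy $\zeta T\le1/2$. Put $a_0:=\zeta(1+T/4)^{-\kappa}$. Put $\nu:=2\psi(\zeta)$ under (G1) and $\nu:=4\zeta^qT^{q-1}$ under (G2), and suppose that $\nu\le1$. Then:

(i) $\Gamma\big((2a_0)\oplus\nu\big)\ge2\zeta$;

(ii) every estimator satisfying (3) with $\rho_w(1,T)\le\zeta$ has $E(\nu)\ge\zeta$.

*Proof.* Let $z^\pm_j$, $j=0,\ldots,T$, be the undisturbed trajectories from $(\pm a_0,0,0,1/2)$. They have the same components $b$, $p$, $c$ and opposite components $\pm a_j$. By induction,
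$$
c_j^2=\frac1{4+j},\qquad a_j=a_0(1+j/4)^\kappa\le\zeta,\qquad0\le b_j\le\zeta^2T,\qquad0\le p_j\le\zeta^2T^2.
$$
Both trajectories stay in $[-1/2,1/2]^4$, where $\chi=0$. Hence $|h(z_j^+)-h(z_j^-)|\le\nu$, while $|z_T^+-z_T^-|=2\zeta$. The points $z_{-j}:=x^*+5^{-j}(z_0^+-x^*)$, $j\ge1$, lie within distance one of $x^*$ and form an undisturbed past of $z_0^+$.

For any $S\ge1$, consider two solutions that start from $z_{-S}$.

- The first has no process disturbance and continues along $z^+$. From then on, measurement noise of norm at most $\nu$ makes its outputs equal to $h(z_j^-)$.
- The second has no measurement noise. A single process disturbance of norm $2a_0\le1$ sends it to $z_0^-$ instead of $z_0^+$.

They have the same measurements, which proves (i).

For the second solution, (3) bounds the error at time $S+T$ by $\rho_x(D,S+T)\oplus\rho_w(1,T)$. This is at most $\zeta$ for all large $S$. The same estimate is then at distance at least $\zeta$ from the first solution, whose disturbances are bounded by $\nu$. This proves (ii). $\square$

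The upper bounds rest on the following description of $\sigma$-pairs.

**Lemma 3.** Consider a $\sigma$-pair of length $T\ge1$, with $0<\sigma\le1$. Put $u:=T-1$ and $d_i:=|a_i-\tilde a_i|$. Either $|z_T-\tilde z_T|\le K\sigma$, or there is $i_0\in\{0,\ldots,u\}$ such that $z_i,\tilde z_i\in(-1,1)^4$ for $i_0\le i\le u$ and, with $\ell:=u-i_0$, the following hold.

(a) $|z_T-\tilde z_T|\le K(d_u+\sigma)$.

(b) $d_{i_0}\le K\sigma$ if $i_0>0$ or $|z_0-\tilde z_0|\le2\sigma$.

(c) $d_{i+1}\le(1+c_i^2)^\kappa d_i+K\sigma$ for $i_0\le i<u$.

(d) Let $\tau$ be an integer with $1\le\tau\le\ell/2$, and let $\zeta:=\min_{u-2\tau\le i\le u}d_i$. If $\zeta^2\ge24\sigma$, then
$$
\tau^2\zeta^2\le32\max_{u-2\tau\le i\le u}\big(|p_i|\oplus|\tilde p_i|\big).
$$

*Proof.* For $i\le u$ we have $|h(z_i)-h(\tilde z_i)|\le2\sigma$. The components $b$, $p$, $c$ therefore agree to within $2\sigma$, and Lipschitz continuity gives
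$$
|z_{i+1}-\tilde z_{i+1}|\le K(d_i+\sigma). \tag{15}
$$
Call a time $i\le u$ *exposed* if $z_i$ or $\tilde z_i$ lies outside $(-1,1)^4$. We claim that $d_i\le K\sigma$ at such a time. If $|a_i|\oplus|\tilde a_i|\ge1$, this follows from the output $\psi(a)$ or $a^q$. Indeed, these functions are nondecreasing and have positive derivative for $|a|\ge1/2$. Otherwise $\chi=1$ at one of the two points. The two values of $\chi$ differ by at most $K\sigma$, so the output $a\chi$ gives the claim.

If $u$ is exposed, (15) yields the first alternative. If not, let $i_0$ be the smallest index such that none of $i_0,\ldots,u$ is exposed. Then (a) and (b) follow from (15), and (c) follows from (12).

For (d), let $P_i:=p_i+\tilde p_i$. For $u-2\tau\le i\le u-2$, equation (12) gives
$$
P_{i+2}-2P_{i+1}+P_i\ge a_i^2+\tilde a_i^2-6\sigma\ge\zeta^2/2-6\sigma\ge\zeta^2/4.
$$
The quantity $P_u-2P_{u-\tau}+P_{u-2\tau}$ is a sum of $\tau^2$ such second differences. It is also at most eight times the maximum in (d). $\square$

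### 4.1 An Arbitrarily Large Loss

**Theorem 3.** For every $\omega\in\mathcal K$ there is a $C^\infty$ i-UIOSS system of the form (12)–(13) such that the following hold for small $\delta$.

(i) $2\sqrt\delta\le\Gamma(\delta)\le K\sqrt\delta$.

(ii) For $\varepsilon=0$, $\gamma_k=36/k^2$ and any $A\ge1$, the clipped estimator is robustly stable with $E(\delta)\le K\sqrt\delta$ and $\rho_w(1,t)=O(1/t)$.

(iii) Every robustly stable estimator with $\rho_w(1,t)=o(1/t)$ has $E(\delta)\ge\omega(\delta)$. This applies to every contractive MHE$_N$, whatever its horizon and whichever functions in (2) are used to build it.

*Proof.* Take $\kappa=0$ and (G1), with $2\psi(\omega(\delta))\le\delta$ for small $\delta$. Such a $\psi$ is obtained by integrating a smooth even function that is positive away from zero and bounded by $\omega^{-1}(|s|)/2$ near zero.

Consider a $\sigma$-pair in the second alternative of Lemma 3, and let $\tau:=\lceil\sigma^{-1/2}\rceil$. By (c), $d_{i+1}\le d_i+K\sigma$.

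- If $\ell\ge2\tau$, then (d) and $|p_i|\oplus|\tilde p_i|\le1$ give $\zeta^2\le32\sigma$. Hence $d_u\le\zeta+2K\tau\sigma\le K\sqrt\sigma$.
- If $\ell<2\tau$ and the hypothesis of (b) holds, then $d_u\le K\sigma(1+\ell)\le K\sqrt\sigma$.

One of these cases occurs whenever $T\ge2\tau+1$ or $|z_0-\tilde z_0|\le2\sigma$. By (a), for $\sigma\le1$,
$$
\Psi(\sigma)\le K\sqrt\sigma,\qquad\Gamma_T(\sigma)\le K\sqrt\sigma\quad\text{if }T\ge5\sigma^{-1/2}. \tag{16}
$$
Conversely, $\psi(s)=O(s^3)$. For small $\delta$, the constant sequences $(\pm\sqrt\delta,0,0,0)$ therefore form a $\delta$-pair of any length, with zero measurements. This proves (i).

The levels in (ii) give $N(\sigma)\ge5\sigma^{-1/2}$ for $\sigma\le1$. By (16) and the boundedness of $\mathbb X$, (6) holds with $\phi(s)=K\sqrt s$. Then (7) proves (ii).

For (iii), apply Lemma 2(ii) with $\zeta=\omega(\delta)$ and $T=\lfloor1/(2\zeta)\rfloor$. For small $\delta$ we have $\rho_w(1,T)\le\zeta$ and $\nu\le\delta$, so $E(\delta)\ge\omega(\delta)$. The last statement follows from Proposition 1. $\square$

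**Remark 3.** Nonlinear contractions do not improve the *guarantees* derived from (2). The constant states $(\pm\zeta,0,0,0)$ are solutions under the common disturbance $w=(0,-\zeta^2,0,0)$. Opposite measurement noises of norm $\psi(\zeta)$ make their outputs equal. Letting $t\to\infty$ in (2) gives $\beta_v(2\psi(\zeta),0)\ge2\zeta$, and hence $\beta_v(\delta,0)\ge2\omega(\delta)$ for small $\delta$. Any gain bound that dominates $\beta_v$, such as those of [1, Theorem 1] and [4, Theorem 11], is therefore no better than $\omega$.

**Remark 4.** The proof of (16) uses only that $\psi$ is nondecreasing with $\psi'>0$ for $|a|\ge1/2$. If $\psi$ is allowed to vanish near zero, the pair in Remark 3 shows that the system is not i-UIOSS. Yet it has a robustly stable estimator with error of order $\sqrt\delta$. Thus i-UIOSS is not necessary for robust stability in the sense of (3). The exact condition, under Assumption 1, is Assumption 2.

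### 4.2 All Exponents and the Exact Trade-off

**Theorem 4.** Let $q\ge3$ be odd and $1/q<\theta\le1/2$. Consider (12)–(13) with (G2) and
$$
\kappa=\frac{(q-1)(1-\theta)}{q\theta-1}.
$$
The following hold for small $\delta$.

(i) $\delta^\theta/K\le\Gamma(\delta)\le K\delta^\theta$.

(ii) Let $\alpha>1$ and
$$
\vartheta:=\theta\wedge\frac{\alpha}{q\alpha-q+1}.
$$
Every robustly stable estimator with $\rho_w(1,t)=O(t^{-\alpha})$ has $E(\delta)\ge\delta^\vartheta/K$. For $\varepsilon=0$, $\gamma_k=k^{-\alpha/\vartheta}$ and any $A\ge1$, the clipped estimator is robustly stable with $\rho_w(1,t)=O(t^{-\alpha})$ and $E(\delta)\le K\delta^\vartheta$.

(iii) Every contractive MHE$_N$ has $E(\delta)\ge\delta^{1/q}/\big(K\ln(1/\delta)\big)$, and the one built from (14) has $E(\delta)\le K\delta^{1/q}$.

Since $q$ is arbitrary, (i) realizes every exponent in $(0,1/2]$.

*Proof.* Note that $\kappa>1$. For $0<\sigma\le1$, put $t_*:=\sigma^{-(q\theta-1)/(q-1)}$. Then
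$$
1\le t_*\le\sigma^{-1/2},\qquad\sigma t_*^\kappa=\sigma^\theta,\qquad\big(\sigma/t_*^{q-1}\big)^{1/q}=\sigma^\theta. \tag{17}
$$
We first prove that, for all $\sigma>0$ and $T\ge1$,
$$
\Psi(\sigma)\le K\sigma^\theta,\qquad\Gamma_T(\sigma)\le K\Big(\sigma^\theta+\big(\sigma/T^{q-1}\big)^{1/q}\Big). \tag{18}
$$
Since $\mathbb X$ is bounded, we may suppose that $\sigma$ is so small that $\sigma(4t_*)^{3/2}\le1$. Consider a $\sigma$-pair in the second alternative of Lemma 3. The two outputs in (G2) give
$$
d_i\big(|p_i|\oplus|\tilde p_i|\big)^{(q-1)/2}\le K\sigma,\qquad d_i^q\le K\sigma,\qquad i\le u. \tag{19}
$$
The map $c\mapsto c/\sqrt{1+c^2}$ is nonexpansive, and its $j$-th iterate is bounded by $(1+j)^{-1/2}$ on $[-1,1]$. Hence $|c_i|\le(1+j)^{-1/2}+j\sigma$ whenever $i_0\le i-j\le i\le u$. If also $j\le4t_*$, it follows that
$$
c_i^2\le\frac1{1+j}+3\sigma\sqrt j. \tag{20}
$$

*Short stays.* Suppose that $\ell\le4t_*$ and $d_{i_0}\le K\sigma$. Applying (20) with $j=i-i_0$ gives
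$$
\prod_{i=i_0+j_1}^{u-1}(1+c_i^2)\le e^4\,\frac{1+\ell}{1+j_1},\qquad0\le j_1\le\ell.
$$
By Lemma 3(c), $\kappa>1$ and (17),
$$
d_u\le K\sigma\sum_{j=0}^{\ell}\Big(\frac{1+\ell}{1+j}\Big)^\kappa\le K\sigma t_*^\kappa=K\sigma^\theta. \tag{21}
$$

*Long stays.* Let $\tau$ be an integer with $1\le\tau\le t_*\wedge(\ell/4)$. Applying (20) with $j=\tau$ gives $c_i^2\le4/\tau$ for $u-2\tau\le i\le u$. With $\zeta$ as in Lemma 3(d), part (c) then yields
$$
d_u\le e^{8\kappa}(\zeta+2K\tau\sigma)\le K(\zeta+\sqrt\sigma).
$$
Either $\zeta^2<24\sigma$, or Lemma 3(d) and (19) give $\tau^{q-1}\zeta^q\le K\sigma$. In both cases,
$$
d_u\le K\Big(\sqrt\sigma+\big(\sigma/\tau^{q-1}\big)^{1/q}\Big). \tag{22}
$$

If $\ell\ge4t_*$, use (22) with $\tau=\lfloor t_*\rfloor$ to get $d_u\le K\sigma^\theta$. If $\ell<4t_*$ and the hypothesis of Lemma 3(b) holds, use (21). Together with Lemma 3(a), this proves the bound on $\Psi$. The only case left has $i_0=0$ and $\ell=T-1<4t_*$. For $T\ge5$, use (22) with $\tau=\lfloor\ell/4\rfloor\ge T/8$. For $T\le4$, use the second inequality in (19). This completes the proof of (18).

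(i) The upper bound follows from (18). For the lower bound, take $\sigma=\delta$ in (17), and apply Lemma 2(i) with $T=\lceil t_*\rceil$ and $\zeta=\zeta_0\delta^\theta$. By (17),
$$
2a_0\le2\cdot4^\kappa\zeta_0\delta,\qquad\nu\le2^{q+1}\zeta_0^q\delta,\qquad\zeta T\le2\zeta_0\delta^{(1-\theta)/(q-1)}.
$$
For a sufficiently small constant $\zeta_0>0$, the lemma gives $\Gamma(\delta)\ge2\zeta_0\delta^\theta$.

(ii) Suppose that $\rho_w(1,t)\le K_0t^{-\alpha}$ for $t\ge1$. Apply Lemma 2(ii) with $T=\lceil(K_0/\zeta)^{1/\alpha}\rceil$. Since $\alpha>1$, we have $\zeta T\le1/2$ for small $\zeta$, and $\nu\le K\zeta^{\,q-(q-1)/\alpha}$. Thus $E(\delta)\ge\delta^{\alpha/(q\alpha-q+1)}/K$. Also $E(\delta)\ge\delta^\theta/K$, by (i) and Lemma 1. This proves the lower bound.

The stated clipping levels give $N(\sigma)\ge\sigma^{-\vartheta/\alpha}/2$ for small $\sigma$. The definition of $\vartheta$ implies $1+(q-1)\vartheta/\alpha\ge q\vartheta$. By (18), condition (6) therefore holds with $\phi(s)=Ks^\vartheta$. Then (7) gives $\rho_w(1,t)\le K(t+1)^{-\alpha}$ and $E(\delta)\le K\delta^\vartheta$.

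(iii) By Proposition 1, $\rho_w(1,T)\le\zeta$ for some $T\le K\ln(1/\zeta)$ when $\zeta$ is small. Take $\zeta=\zeta_0\delta^{1/q}/\ln(1/\delta)$ with $\zeta_0>0$ sufficiently small. Then $\zeta T\le1/2$ and $\nu\le\delta$ for small $\delta$, and Lemma 2(ii) gives the lower bound. The upper bound follows from Proposition 1 and (14). $\square$

For example, let $q=3$ and $\theta=1/2$. The best contractive MHE$_N$ has an error of order $\delta^{1/3}$, up to a logarithmic factor. The optimal order $\delta^{1/2}$ is attained with forgetting rate $t^{-2}$, and with no higher power of $1/t$.

## 5 Conclusion

For i-UEIOSS systems, exponential forgetting and optimal accuracy can be had together. Without exponential detectability they may exclude each other, and the loss incurred by a contractive fixed-horizon estimator can be arbitrarily large. Clipping the residuals restores the optimal accuracy, even under imperfect optimization, at the price of longer windows and slower forgetting. For $C^\infty$ systems on compact sets with additive disturbances, the positive exponents $\theta$ for which the optimal error can be of order $\delta^\theta$ are exactly those in $(0,1/2]\cup\{1\}$. It remains open whether the general horizon bound $\varepsilon^{-2n}$ can be reduced, and how the results change when the disturbances are multiplicative or act on only part of the state.
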